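# ACCELERATING THE MODIFIED NEWTON ALGORITHM IN NEGATIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a geodesically convex function to accuracy $\varepsilon$, relative to a ball of radius $R$, on a Hadamard manifold with curvature at least $-\kappa^2$. For functions that are quasi-self-concordant along geodesics with constant $M$, we combine a gradient predictor with modified Newton steps and obtain a method that needs $\tilde O(1+\kappa R+(MR)^{2/3})$ second-order evaluations. Thus the accelerated Euclidean bound survives, and curvature costs only an additive term. For $M\ge3\kappa$, no deterministic method does better over this class of manifolds, up to logarithms. For $L$-Lipschitz Hessians we obtain $\tilde O(1+\kappa R+((1+\kappa R)LR^3/\varepsilon)^{2/7})$, which has the optimal exponent of $\varepsilon$. The methods use the problem constants, and the hidden logarithms involve bounds on the gradient and Hessian.

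**AMS Subject Classification:** 90C25, 90C60, 49M15, 53C20

**Key Words:** Newton's method, Armijo line search, geodesic convexity, acceleration, oracle complexity

## 1. Introduction

Let $\mathcal M$ be a complete, simply connected Riemannian manifold with sectional curvature in $[-\kappa^2,0]$, and let $f:\mathcal M\to\mathbb R$ be twice continuously differentiable and convex along geodesics. Given $x_0\in\mathcal M$ and $R,\varepsilon>0$, we seek a point $x$ with

$$f(x)\le\min_{B(x_0,R)}f+\varepsilon. \tag{1.1}$$

An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point. We ask how many evaluations are needed.

In Euclidean space, Hendrata and Subramanian [12] studied the modified Newton algorithm

$$x_{i+1}=x_i-\lambda_i\{\nabla^2f(x_i)+\|\nabla f(x_i)\|I\}^{-1}\nabla f(x_i), \tag{1.2}$$

with $\lambda_i$ found by Armijo backtracking (see also Polyak [21]). They proved global, eventually quadratic convergence for strictly convex functions with a locally Lipschitz Hessian and a nondegenerate minimizer. To bound the work done far from the solution, one needs a quantitative hypothesis. Put $D=B(x_0,4R)$. We assume that for each unit speed geodesic $\gamma$ in $D$, the function $\phi=f\circ\gamma$ has a Lipschitz second derivative and

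$$|\phi'''|\le M\phi''+L\quad\text{almost everywhere}. \tag{1.3}$$

The case $M=0$ covers Lipschitz Hessians. The case $L=0$ is quasi-self-concordance [3] along geodesics, called robustness in [1], [4].

The Euclidean theory is well developed. For quasi-self-concordant functions, in the trilinear form of the definition, Doikov [8] showed that (1.2) with unit steps and regularization $M\|\nabla f\|$ has complexity proportional to $M$ times the diameter of a level set, up to a logarithm. Momentum improves this to $\tilde O((MR)^{2/3})$, see [5], [6], [8]. For Lipschitz Hessians the optimal complexity is of order $(LR^3/\varepsilon)^{2/7}$, see [2], [5], [15], [17].

Much less is known in negative curvature. The second-order methods of [1], [4], designed for operator scaling and its generalizations, have complexity linear in $M$ times a diameter. Hamilton and Moitra [11] and Criscitiello and Boumal [7] showed that curvature obstructs acceleration: gradient methods may need about $\kappa R$ steps. The globally accelerated gradient methods of [14], [16] pay a factor that grows with $\kappa R$. Jin and Sra [13] carried the framework of [17] to manifolds, with acceleration that is local or eventual.

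We show that Newton's algorithm can be accelerated globally on every such manifold. Let $\Lambda$ bound $\|\nabla^2f\|$ on $D$, and put

$$Y=\frac{LR^3}{\varepsilon},\qquad Q=\ln\Big(e+\kappa R+MR+Y+\frac{R\|\nabla f(x_0)\|+\Lambda R^2}{\varepsilon}\Big).$$

Our main result, Theorem 3.3, solves (1.1) without momentum in

$$O\big(\{1+\kappa R+(MR)^{2/3}+Y^{2/5}\}\,Q^2\big) \tag{1.4}$$

evaluations. Theorem 5.1 shows that for $L=0$ and $M\ge3\kappa$ this is optimal up to logarithms, among deterministic methods and over all manifolds with the given curvature bound. Theorem 4.2 adds momentum inside small balls and obtains, for $M=0$,

$$O\big(\{1+\kappa R+((1+\kappa R)Y)^{2/7}\}\,Q^3\big). \tag{1.5}$$

We know of no earlier global accelerated bound for a Newton method on these manifolds.

One application is to the functions $g\mapsto\ln\|\pi(g)v\|$ of noncommutative optimization. By [4], they satisfy (1.3) with $L=0$ and $M=4N(\pi)$, where $N(\pi)$ is the weight norm of the representation $\pi$. Also $\Lambda\le2N(\pi)^2$, and $\kappa$ is an absolute constant. Then (1.4) replaces the factor $N(\pi)R$ by $1+R+(N(\pi)R)^{2/3}$. This is a gain when $N(\pi)$ is large, but not for operator scaling, where it is bounded.

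The method starts from a feature of (1.2): its regularization confines each step to a fixed length, however small the gradient is. We rescale that length to $\ell\le1/(40\kappa)$ and use $\|\nabla f\|/\ell$ as the weight of a proximal step [10]. A gradient step of length $\ell$ predicts the proximal point, and modified Newton steps correct the prediction.

The squared error of the prediction is bounded by $2\ell^2$ times the relative decrease of $\|\nabla f\|^2$, and these decreases telescope. With $\ell=R/n$ the typical error is therefore $R/n^{3/2}$. Correction is cheap once this is about $1/M$, that is, once $n\approx(MR)^{2/3}$. No vector is transported farther than $O(\ell)$, so curvature only requires $n\gtrsim\kappa R$.

In Hilbert space, the inequality behind this prediction is classical and is related to the error estimates for gradient flows in [19]. Paying for inner iterations by a summable series of squares is an idea of Kovalev and Gasnikov [15]. A Newton solver whose cost is quadratic in the initial distance appears in Doikov [8].

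Our algorithms use $\kappa,M,L,R,\varepsilon$, but not $\Lambda$. We assume exact arithmetic, with exponential maps, logarithms and parallel transport available. The number of linear systems solved obeys the same bounds as the number of evaluations. We do not know whether the factor $(1+\kappa R)^{2/7}$ in (1.5) is necessary.

Balls are closed, $1/\kappa=\infty$ if $\kappa=0$, and all constants in $O(\cdot)$ are absolute. We write $\log_z$ for the inverse of $\exp_z$ and put $q_c(z)=\frac12d(z,c)^2$, so that $\nabla q_c(z)=-\log_zc$. Balls are convex. The Hessian and Rauch comparison theorems [20] give

$$\nabla^2q_c(z)\succeq I\ \text{ everywhere},\qquad \nabla^2q_c(z)\preceq\tfrac32I\ \text{ if } d(z,c)\le1/\kappa, \tag{1.6}$$

$$d(\exp_xu,\exp_xu')\le\sqrt2\,\|u-u'\|\quad\text{if }\|u\|,\|u'\|\le1/\kappa. \tag{1.7}$$

If $\nabla^2\Phi\succeq mI$ with $m>0$, then $\Phi$ has a unique minimizer $w$, and

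$$\frac m2d(z,w)^2\le\Phi(z)-\Phi(w)\le\frac{\|\nabla\Phi(z)\|^2}{2m},\qquad d(z,w)\le\frac{\|\nabla\Phi(z)\|}{m}. \tag{1.8}$$

## 2. Convergence of the Modified Newton Corrector

This section treats the local problem of minimizing

$$\Phi=f+\sum_j\mu_jq_{c_j},\qquad\mu_j>0,\qquad\mu=\sum_j\mu_j,$$

where the sum is finite. The starting point $y$ will be near the minimizer, but its function value may be poor. We therefore add a term centered at $y$ and remove it gradually.

Given a length $\ell$ and a tolerance $\delta>0$, define $r$ and $\Psi_m$ by

$$\frac1r=\frac1\ell+2M+\frac{2L}{\mu},\qquad\Psi_m=\Phi+(m-\mu)q_y\quad(m\ge\mu). \tag{2.1}$$

Let $J\ge0$ be the least integer with $2^J\mu r\ge\|\nabla\Phi(y)\|$. The *corrector* starts with $z=y$ and $m=2^J\mu$. At each pass it computes

$$A=\nabla^2f(z)+mI,\qquad p=-A^{-1}\nabla\Psi_m(z),\qquad\theta=\langle Ap,p\rangle^{1/2},$$

and does one of the following:

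1. If $m=\mu$ and $\|\nabla\Phi(z)\|\le\mu\delta$, return $z$.
2. If $m>\mu$ and $\theta\le r\sqrt m/4$, halve $m$.
3. Otherwise put $\bar\lambda=\min\{1,r/\|p\|\}$ and replace $z$ by $\exp_z(\lambda p)$, where $\lambda$ is the first of $\bar\lambda,\bar\lambda/2,\dots$ that satisfies the Armijo condition
$$\Psi_m(\exp_z(\lambda p))\le\Psi_m(z)-\lambda\theta^2/2.$$

**Theorem 2.1.** *Let $w$ minimize $\Phi$ and let $\rho=d(y,w)$. Suppose that (1.3) holds, and that $U=B(y,2\rho+2r)$ and all the points $c_j$ lie in a ball contained in $D$ of diameter at most $1/\kappa$. Then:*

1. *The corrector evaluates $f$ only in $U$.*
2. *It terminates, and the number of passes and evaluations is*
$$O\Big(\Big(1+\frac{\rho^2}{r^2}\Big)\ln\Big[\Big(2+\frac\Lambda\mu\Big)\Big(2+\frac\rho r+\frac r\delta\Big)\Big]\Big). \tag{2.2}$$

*Proof.* Let $w_m$ minimize $\Psi_m$. From $\Psi_m(w_m)\le\Psi_m(w)$ and $\Phi(w)\le\Phi(w_m)$ we get

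$$d(y,w_m)\le\rho. \tag{2.3}$$

Write $E_m(z)=\Psi_m(z)-\Psi_m(w_m)$. We show by induction that every pass begins with

$$E_m(z)\le m(r^2+\rho^2)/2. \tag{2.4}$$

At the start this follows from (1.8) and the choice of $J$.

Assume (2.4). Then $d(z,w_m)\le r+\rho$, so $B(z,r)\subset U$. For $\|u\|\le r$ let $\phi(t)=f(\exp_z tu)$, $0\le t\le1$. By (1.3) and (2.1),

$$|\phi'''|\le\|u\|(M+L/m)(\phi''+m\|u\|^2)\le\tfrac12(\phi''+m\|u\|^2).$$

Hence $\phi''+m\|u\|^2$ stays within a factor $e^{1/2}<2$ of its initial value $\|u\|_A^2=\langle Au,u\rangle$. Together with (1.6), this gives

$$\tfrac14\|u\|_A^2\le\Psi_m(\exp_zu)-\Psi_m(z)-\langle\nabla\Psi_m(z),u\rangle\le2\|u\|_A^2. \tag{2.5}$$

By the upper bound, $\lambda=\bar\lambda/4$ satisfies the Armijo condition. So there are at most three trials. Since $\|p\|\le\theta/\sqrt m$, a step lowers $\Psi_m$ by at least

$$\tfrac18\min\{\theta^2,\ r\sqrt m\,\theta\}. \tag{2.6}$$

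In particular a step preserves (2.4).

By the lower bound in (2.5),

$$\Psi_m(\exp_zu)-\Psi_m(z)\ge-\theta\|u\|_A+\tfrac14\|u\|_A^2\ge-\theta^2.$$

If $\theta\le r\sqrt m/4$, the middle expression is nonnegative for $\|u\|=r$. Convexity then forces $w_m\in B(z,r)$. Therefore

$$\theta\le r\sqrt m/4\quad\Longrightarrow\quad E_m(z)\le\theta^2\le mr^2/16. \tag{2.7}$$

When $m$ is halved, the identity $\Psi_{m/2}=\Psi_m-(m/2)q_y$ and (2.3) give

$$E_{m/2}(z)\le E_m(z)+\frac m2q_y(w_{m/2})\le\frac{mr^2}{16}+\frac{m\rho^2}4.$$

Thus (2.4) persists, and the first conclusion follows.

It remains to count. By (2.6), a step with $\theta>r\sqrt m/4$ gains at least $mr^2/128$. There are at most $64(1+\rho^2/r^2)$ such steps for each value of $m$. There are $J+1$ values of $m$, and $\|\nabla\Phi(y)\|\le(\Lambda+2\mu)\rho$ shows that $J+1$ is at most a constant times the logarithm in (2.2).

The other steps have $m=\mu$. By (2.6) and (2.7), each multiplies $E_\mu$ by at most $7/8$. Before each of them,

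$$E_\mu(z)\le\frac{\mu r^2}{16},\qquad\mu^2\delta^2<\|\nabla\Phi(z)\|^2\le(\Lambda+\mu)\theta^2\le8(\Lambda+\mu)E_\mu(z).$$

Their number is therefore also at most a constant times that logarithm. □

## 3. The Predictor and the Accelerated Algorithm

Fix a real number $n\ge40(1+\kappa R)$. Write $G_i=\|\nabla f(x_i)\|$ and put

$$\ell=\frac Rn,\qquad Q_0=\ln\Big(e+\frac{3G_0R}\varepsilon\Big),\qquad N=\lceil6nQ_0\rceil,\qquad\eta=\frac1{10N}.$$

The sequence $\{x_i\}$ is defined as follows. Stop if $i=N$, or $G_i\le\varepsilon/(2R)$, or $d(x_i,x_0)>3R$. Otherwise put

$$\mu_i=\frac{G_i}\ell,\qquad\Phi_i=f+\mu_iq_{x_i},\qquad y_i=\exp_{x_i}\big(-\nabla f(x_i)/\mu_i\big), \tag{3.1}$$

and find a point $x_{i+1}$ with

$$\|\nabla\Phi_i(x_{i+1})\|\le\eta G_i. \tag{3.2}$$

The output is the iterate with the least value of $f$.

In this section $x_{i+1}$ is computed by the corrector, started at the predictor $y_i$ with $\delta=\eta\ell$. Its final matrix $\nabla^2f(z)+\ell^{-1}\|\nabla f(x_i)\|I$ is a rescaling of the one in (1.2). The next two results, however, hold for any way of achieving (3.2).

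Let $w_i$ minimize $\Phi_i$, and put

$$\rho_i=d(y_i,w_i),\qquad a_i=d(x_i,w_i)/\ell,\qquad b_i=G_{i+1}/G_i.$$

**Lemma 3.1.** *At every step, $a_i\le1$ and*

$$\rho_i^2\le2\ell^2(1-a_i^2),\qquad|b_i-a_i|\le2\eta. \tag{3.3}$$

*Proof.* Let $u=\log_{x_i}w_i$ and $g=\nabla f(x_i)$. Since $\nabla f(w_i)=\mu_i\log_{w_i}x_i$, the convex function $t\mapsto f(\exp_{x_i}tu)$ has derivative $-\mu_i\|u\|^2$ at $t=1$. Hence $\langle g,u\rangle\le-\mu_i\|u\|^2$, and

$$\|u+g/\mu_i\|^2\le\|u\|^2-2\|u\|^2+\ell^2=\ell^2(1-a_i^2).$$

So $a_i\le1$. Both $u$ and $-g/\mu_i$ have norm at most $\ell\le1/\kappa$, and (1.7) gives the first inequality.

By (1.8) and (3.2), $d(x_{i+1},w_i)\le\eta\ell$. Also (3.2) gives $|G_{i+1}-\mu_id(x_{i+1},x_i)|\le\eta G_i$. These two estimates give the second inequality. □

**Theorem 3.2.** *Let $x_0,\dots,x_I$ be the iterates, where $I$ is the index at which the algorithm stops. Then:*

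1. *The output satisfies (1.1).*
2. *$\sum_{i<I}\rho_i^2\le7\ell^2Q_0$.*

*Proof.* Let $x^*$ minimize $f$ on $B(x_0,R)$, and put $\Delta_i=f(x_i)-f(x^*)$ and $d_i=d(x_i,x^*)$. Suppose that $\Delta_i>\varepsilon$ for all $i\le I$. Strong convexity of $\Phi_i$ and (3.2) give

$$f(x^*)+\frac{\mu_i}2d_i^2=\Phi_i(x^*)\ge f(x_{i+1})-\eta G_id_{i+1}+\frac{\mu_i}2d_{i+1}^2.$$

Thus $d_{i+1}^2-2\eta\ell d_{i+1}\le d_i^2$, whence $d_{i+1}\le d_i+2\eta\ell$ and $d_i\le2R$ for all $i\le I$. It follows that $d(x_i,x_0)\le3R$, and by convexity that $\varepsilon<\Delta_i\le2RG_i$. So the algorithm can only have stopped because $I=N$.

Let $g=\nabla f(x_{i+1})$ and $e_i=\nabla\Phi_i(x_{i+1})$. Then $\mu_i\log_{x_{i+1}}x_i=g-e_i$, and convexity gives

$$\Delta_i-\Delta_{i+1}\ge\langle g,g-e_i\rangle/\mu_i\ge\ell G_ib_i(b_i-\eta).$$

Put $V_i=\Delta_i+\ell G_i$, so that $V_i\le3RG_i$. Then

$$V_i-V_{i+1}\ge\ell G_i\big(b_i^2-(1+\eta)b_i+1\big)\ge\frac{\ell G_i}2\ge\frac{V_i}{6n}.$$

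Hence $\Delta_N\le V_N\le3RG_0e^{-Q_0}<\varepsilon$. This contradiction proves the first conclusion.

For the second we may assume $I\ge1$. For $i\le I-2$, Lemma 3.1 gives

$$1-a_i^2\le2(1-a_i)\le2(1-b_i)+4\eta\le2\ln(G_i/G_{i+1})+4\eta.$$

The logarithms telescope, and $G_{I-1}>\varepsilon/(2R)$. The remaining term $1-a_{I-1}^2$ is at most $1$. Therefore

$$\sum_{i<I}\rho_i^2\le2\ell^2(2Q_0+4\eta N+1)\le7\ell^2Q_0.\qquad\square$$

So the squared errors of all the predictions together amount to only logarithmically many squared step lengths. This yields our main result.

**Theorem 3.3.** *Suppose that:*

1. *$\mathcal M$ is complete and simply connected, with sectional curvature in $[-\kappa^2,0]$.*
2. *$f$ is geodesically convex, twice continuously differentiable, and satisfies (1.3) on $D$.*
3. *$n=40(1+\kappa R)+(MR)^{2/3}+Y^{2/5}$, and each $x_{i+1}$ is computed by the corrector, started at $y_i$.*

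*Then the algorithm returns a point satisfying (1.1) after $O(nQ^2)$ evaluations.*

*Proof.* By Theorem 3.2 only the cost needs to be bounded. For $i<I$ the ball

$$\mathcal B_i=B(x_i,20\ell)$$

lies in $D$ and has diameter at most $1/\kappa$. Let $r_i$ be the radius (2.1) at step $i$. Since $d(x_i,y_i)=\ell$, $\rho_i\le\sqrt2\ell$ and $r_i\le\ell$, Theorem 2.1 applies with this ball.

As $\mu_i>\varepsilon/(2R\ell)$, we have

$$\frac{L\ell}{\mu_i}\le\frac{2Y}{n^2},\qquad\frac\Lambda{\mu_i}\le\frac{2\Lambda R^2}\varepsilon. \tag{3.4}$$

The choice of $n$ gives $MR\le n^{3/2}$ and $Y\le n^{5/2}$, so

$$\frac\ell{r_i}\le1+\frac{2MR}n+\frac{4Y}{n^2}\le7\sqrt n.$$

Also $r_i/\delta\le10N$. Hence the logarithm in (2.2) is $O(Q)$. Finally, by Theorem 3.2,

$$\sum_{i<I}\Big(1+\frac{\rho_i^2}{r_i^2}\Big)\le N+343\,nQ_0=O(nQ).\qquad\square$$

## 4. Lipschitz Hessians and the Optimal Exponent

When $Y$ is large, the exponent $2/5$ can be lowered by using momentum inside each ball $\mathcal B_i$. The potential function below follows Kim and Yang [14]. Predetermined polynomial weights of this kind are used in Euclidean space in [9], [15].

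Fix an outer index $i$ and drop it from $\Phi_i,\mu_i,G_i,w_i$. Given an integer $K\ge1$, put

$$S_k=\frac{4k(k+1)(k+2)}{\mu K^3},\qquad\sigma_k=S_{k+1}-S_k,\qquad\tau_k=\frac6{k+6},\qquad\beta_k=\frac1{\sigma_k\tau_k}.$$

Direct computation shows that

$$\tau_k(S_k+2\sigma_k)=2\sigma_k,\qquad\sigma_k\tau_k^2\le\frac{432}{\mu K^3},\qquad\beta_k\le\mu K^3,\qquad S_K\ge\frac4\mu. \tag{4.1}$$

A *round* starts from a point $z_0$ with tangent vector $v_0=0$. For $k=0,\dots,K-1$ it does the following:

1. Put $\hat z_k=\exp_{z_k}(\tau_kv_k)$.
2. Apply the corrector to $\Phi+\beta_kq_{\hat z_k}$, started at $\hat z_k$, to obtain a point $z_{k+1}$ at which the gradient of this function has norm at most $\eta G/21$.
3. Put $g=\nabla\Phi(z_{k+1})$. If $\|g\|\le\eta G$, exit with $x_{i+1}=z_{k+1}$.
4. Otherwise put $s_k=-\log_{z_{k+1}}\hat z_k$ and
$$v_{k+1}=(1-\tau_k)v_k-s_k-\sigma_kg.$$

Here and below, vectors are identified by parallel transport along the broken geodesic $z_k,\hat z_k,z_{k+1}$. The first round starts at $y_i$. Each later round starts at the last point $z_K$ of the preceding one.

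**Lemma 4.1.** *Suppose that a round starts with $\rho=d(z_0,w)\le\sqrt2\ell$. Let $\hat\rho_k$ be the distance from $\hat z_k$ to the minimizer of $\Phi+\beta_kq_{\hat z_k}$. Then:*

1. *Theorem 2.1 applies, with the ball $\mathcal B_i$, to every call of the corrector.*
2. *$\sum_k\hat\rho_k^2/\tau_k^2\le7\rho^2$, the sum being over the calls in the round.*
3. *If the round does not exit, then $d(z_K,w)\le\rho/2$.*

*Proof.* For $v\in T_z\mathcal M$ define

$$W(z,v)=\tfrac12\|v-\log_zw\|^2+\tfrac12\|v\|^2=q_w(z)+\langle v,\nabla q_w(z)\rangle+\|v\|^2,$$

and put $\mathcal E_k=S_k(\Phi(z_k)-\Phi(w))+W(z_k,v_k)$. Then $\mathcal E_0=\rho^2/2$.

Suppose that $\mathcal E_k\le\rho^2/2$. Then $\|v_k\|\le\rho$ and $d(z_k,w)\le\sqrt2\rho$, so $d(\hat z_k,w)\le3\rho$. As in (2.3), $\hat\rho_k\le3\rho$. The ball $U$ of Theorem 2.1 therefore lies within $9\rho+3\ell<20\ell$ of $x_i$, and that theorem applies.

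Omit the index $k$ from $\tau,\sigma,\beta,s$. Step 2 gives $\|g+\beta s\|\le\eta G/21$. If there is no exit, then $\beta\|s\|\ge20\eta G/21$, and so

$$\|g+\beta s\|\le\beta\|s\|/20. \tag{4.2}$$

We claim that (4.2) implies

$$\mathcal E_{k+1}\le\mathcal E_k-\frac{\|s\|^2}{6\tau^2}. \tag{4.3}$$

Let $z$ move along the two geodesic segments, each in unit time, and let $v$ start at $v_k$ and have covariant derivative $-\dot z$. Then

$$\frac d{dt}W(z,v)=-\langle v,(2I-\nabla^2q_w)\dot z\rangle,\qquad\tfrac12I\preceq2I-\nabla^2q_w\preceq I.$$

On the first segment $\dot z=\tau v_k$ and $v=(1-\tau t)v_k$, so $W$ falls by at least $\tau\|v_k\|^2/4$. Put $v'=(1-\tau)v_k$. On the second segment $\dot z=s$ and $v=v'-ts$, so $W$ rises by at most

$$\|v'\|\|s\|+\tfrac12\|s\|^2\le\frac\tau4\|v_k\|^2+\Big(\frac{(1-\tau)^2}\tau+\frac12\Big)\|s\|^2.$$

Since $\tau(1-\tau)^2+\tau^2/2\le1/2$, we obtain

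$$W(z_{k+1},v'-s)\le W(z_k,v_k)+\frac{\|s\|^2}{2\tau^2}. \tag{4.4}$$

With $h=\log_{z_{k+1}}w$, the definition of $v_{k+1}$ gives

$$W(z_{k+1},v_{k+1})-W(z_{k+1},v'-s)=\sigma\langle g,h\rangle-2\sigma\langle g,v'-s\rangle+\sigma^2\|g\|^2. \tag{4.5}$$

By convexity, the first term of $\mathcal E_k$ increases by at most

$$-S_k\langle g,\log_{z_{k+1}}z_k\rangle-\sigma\langle g,h\rangle.$$

Integrating $\nabla^2q_{z_k}$ along the second segment gives $-\log_{z_{k+1}}z_k=\tau v_k+Hs$, where $H$ is symmetric and $I\preceq H\preceq\frac32I$. By (4.1), $S_k\tau v_k=2\sigma v'$. So that increase is at most

$$2\sigma\langle g,v'\rangle+S_k\langle g,Hs\rangle-\sigma\langle g,h\rangle. \tag{4.6}$$

Adding (4.4), (4.5) and (4.6),

$$\mathcal E_{k+1}-\mathcal E_k\le\frac{\|s\|^2}{2\tau^2}+S_k\langle g,Hs\rangle+2\sigma\langle g,s\rangle+\sigma^2\|g\|^2.$$

By (4.2), both inner products are at most $-0.9\beta\|s\|^2$, and $\|g\|\le1.05\beta\|s\|$. Moreover $(S_k+2\sigma)\beta=2/\tau^2$ and $\sigma\beta=1/\tau$. The right side is therefore at most $(0.5-1.8+1.1025)\|s\|^2/\tau^2$. This proves (4.3), and the first conclusion follows by induction.

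For a call that does not end in an exit, (1.8) and (4.2) give $\hat\rho_k\le1.05\|s_k\|$. By (4.3), these calls contribute at most $1.05^2\cdot3\rho^2<4\rho^2$ to the sum. For a call that ends in an exit, apply (4.3) with $z_{k+1}$ replaced by the exact minimizer, which satisfies (4.2). Since $\mathcal E_{k+1}\ge0$, this gives $\hat\rho_k^2/\tau_k^2\le6\mathcal E_k\le3\rho^2$. The second conclusion follows.

If the round is completed, then

$$\frac\mu2d(z_K,w)^2\le\Phi(z_K)-\Phi(w)\le\frac{\rho^2}{2S_K}\le\frac{\mu\rho^2}8.\qquad\square$$

**Theorem 4.2.** *Assume conditions 1 and 2 of Theorem 3.3. Put*

$$n=40(1+\kappa R)+(MR)^{2/3},\qquad K=\max\{1,\lceil(Y^2/n^5)^{1/7}\rceil\},$$

*and compute each $x_{i+1}$ by rounds as above. Then the algorithm returns a point satisfying (1.1) after $O(\{n+(nY)^{2/7}\}Q^3)$ evaluations.*

*Proof.* Fix $i<I$. By Lemmas 3.1 and 4.1, the successive rounds start at distances at most $\rho_i,\rho_i/2,\dots$ from $w_i$. On $\mathcal B_i$ we have $\|\nabla\Phi_i(z)\|\le(\Lambda+2\mu_i)d(z,w_i)$. By (3.4), an exit therefore occurs within $O(Q)$ rounds. It yields (3.2), so Theorem 3.2 applies.

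Let $\hat r_k$ be the radius (2.1) in call $k$ of a round. The total weight in this call lies between $\mu_i$ and $\mu_i(1+K^3)$. Thus its tolerance $\delta$ is at least $\eta\ell/(21(1+K^3))$, and $\ell/\hat r_k\le1+2MR+4Y$. The logarithm in (2.2) is again $O(Q)$.

By (3.4), (4.1) and $Y\le n^{5/2}K^{7/2}$,

$$\frac{\ell\tau_k}{\hat r_k}\le1+2M\ell+2L\ell\sigma_k\tau_k^2\le1+\frac{2MR}n+\frac{1728\,Y}{n^2K^3}=O(\sqrt{nK}).$$

By Lemma 4.1, a round starting at distance $\rho$ costs $O(Q\{K+nK\rho^2/\ell^2\})$. Hence step $i$ costs

$$O\big(Q^2K+QnK\rho_i^2/\ell^2\big).$$

Summing over $i$ with Theorem 3.2 gives $O(nKQ^3)$. Finally, $nK\le n+(nY)^{2/7}$. □

For $M=0$ this is (1.5). The exponent $2/7$ cannot be improved by a deterministic method, even in Euclidean space of high dimension [2].

## 5. Worst-Case Test Problems

We now construct test problems which show that both $(MR)^{2/3}$ and $\kappa R$ are needed in (1.4). A deterministic method chooses each query point as a function of the previous answers. Queries may lie anywhere on the manifold, and the output counts as a query.

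**Theorem 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\varepsilon>0$, and consider either of two cases:*

1. *$MR\ge C_0$, $\kappa=0$, and $\mathcal M$ is Euclidean of dimension at least $C_0(MR)^{2/3}$. Put $k_0=c_0(MR/\ln(MR))^{2/3}$.*
2. *$\kappa R\ge C_0$, $M\ge3\kappa$, and $\mathcal M$ is the hyperbolic plane of curvature $-\kappa^2$. Put $k_0=c_0\kappa R/\ln(\kappa R)$.*

*Then for every deterministic method there is a smooth convex $f$ that satisfies (1.3) on all of $\mathcal M$ with $L=0$ and has a minimizer $x^*\in B(x_0,R)$, such that*

$$f(x_0)-f(x^*)\le4\varepsilon,\qquad Q=O(\ln(MR)),$$

*and each of the first $k_0$ query points $z$ has $f(z)>f(x^*)+\varepsilon$.*

Both spaces belong to the class of manifolds with curvature in $[-\kappa^2,0]$. For $L=0$ and $M\ge3\kappa$, the worst-case deterministic complexity over this class is therefore

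$$1+\kappa R+(MR)^{2/3}$$

up to logarithmic factors. If $M<3\kappa$, case 2 applied to the plane of curvature $-(M/3)^2$ gives a lower bound of order $MR/\ln(MR)$ for large $MR$. In that range the known linear dependence on $MR$ cannot be improved by any power.

Multiplying $f$ by a positive constant does not affect (1.3) when $L=0$. So it suffices to treat one value of $\varepsilon$ in each case.

### 5.1. A Chain Function

The exponent $2/3$ is known to be optimal for ball minimization oracles [6]. For exact Hessians we use the chain method of Nemirovski and Yudin [18], as in [2].

*Proof of case 1.* Let $k\ge1$ be an integer, $s=10+4\ln k$ and $\Gamma=\cosh s$. Define an even convex function $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=\omega(\cosh t-1),\qquad\omega(u)=\frac{\Gamma u}{\Gamma+u}.$$

Since $u\omega'(u)\le\omega(u)$ and $\omega'\le1$, we have $|\psi'''|\le\psi''+1$. Also $\psi''\le\Gamma$ everywhere, and $\psi''(t)\ge(\cosh t-1)/2$ on $[0,s]$. Put $b=\psi'(s)$. Then

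$$E:=\max_t\{bt-\psi(t)\}=\int_0^st\psi''(t)\,dt\ge\Gamma\ge54k^2s^2. \tag{5.1}$$

The first inequality uses $s\ge10$. The second uses $\Gamma\ge e^{10}k^4/2$ and $s\le10k$.

Take $x_0=0$ in dimension at least $4k$. For orthonormal vectors $e_1,\dots,e_{3k}$, put $\xi_j=\langle e_j,x\rangle$, $\xi_{3k+1}=0$ and $t_j=\xi_j-\xi_{j+1}$. Let

$$f(x)=\sum_{j=1}^{3k}\psi(t_j)+2\|x\|^2-b\xi_1.$$

Along a line of unit speed, $|\dot t_j|\le\sqrt2$ and $\sum\dot t_j^2\le4$. Therefore

$$|\phi'''|\le\sqrt2\sum_j(\psi''(t_j)+1)\dot t_j^2\le\sqrt2\,\phi''.$$

Since $\xi_1=\sum t_j$, we have $\min f\ge-3kE$. The point in the span of the $e_j$ with all $t_j=s$ shows, by (5.1), that $\min f\le-2kE$. On the other hand, $f(x)\ge-kE$ whenever $\xi_{k+1}=0$.

The minimizer $x^*$ lies in the span of the $e_j$. Replacing each $\xi_j$ by $|\xi_j|$ does not increase $f$, so all $\xi_j\ge0$ at $x^*$. Stationarity gives $\psi'(t_j)=b-4\sum_{i\le j}\xi_i\le b$, so $t_j\le s$. Hence $\|x^*\|\le R_k:=(3k)^{3/2}s$.

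After the $j$-th query $z_j$, $j\le k$, choose $e_j$ orthogonal to $z_1,\dots,z_j$ and to the earlier $e_i$. At the end choose the remaining vectors orthogonal to all of these. Since $\psi,\psi',\psi''$ vanish at $0$, the answer at $z_j$ depends only on $e_1,\dots,e_j$, and the construction is consistent. All $k$ queries have $\xi_{k+1}=0$.

The claims on function values now hold with $\varepsilon=3kE/4$. Also $\|\nabla f(0)\|\le s\Gamma$ and $\|\nabla^2f\|\le8\Gamma$, while $\varepsilon\ge3\Gamma/4$. To finish, take the largest $k$ with $\sqrt2R_k\le MR$ and replace $f(x)$ by $f(Mx/\sqrt2)$. □

### 5.2. A Hidden Digit Function

As in [7], [11], the obstruction is that distant minimizers in the hyperbolic plane look almost alike. We make them exactly indistinguishable near the query points, so that higher derivatives are of no help.

*Proof of case 2.* By scaling, take $\kappa=1$ and $M=3$. We use the upper half-plane of points $z=(u,v)$, with $x_0=(0,1)$. Let $k$ be a large integer and put

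$$P=k^3,\qquad\delta_j=P^{-2j},\qquad h=\delta_k^2,\qquad T=\ln(1/h)=12k\ln k,\qquad\alpha=1/T.$$

Let $a_0=0$ and $a_j\in\{a_{j-1},a_{j-1}+\delta_j\}$ for $1\le j\le k$. Write $|z-a|$ for the Euclidean distance from $z$ to $(a,0)$, and put

$$c_j(z)=\cosh d(z,(a_j,h))=\frac{|z-a_j|^2+h^2}{2vh}.$$

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $\chi_j(z)=\chi(|z-a_{j-1}|/(P\delta_j))$. Define

$$F=\ln c_0+\sum_{j=1}^k\chi_j\ln\frac{c_j}{c_{j-1}},\qquad f=e^{\alpha F}. \tag{5.2}$$

We first compare $F$ with $\ln c_k$. Their difference is

$$F-\ln c_k=-\sum_{j=1}^k(1-\chi_j)\ln\frac{c_j}{c_{j-1}}. \tag{5.3}$$

On the support of the $j$-th term, $t=|z-a_{j-1}|$ is at least $P\delta_j$. The logarithm in that term is the integral of $\partial_a\ln((u-a)^2+v^2+h^2)$ over $a\in[a_{j-1},a_j]$. Its Euclidean derivatives of order $i$, $0\le i\le3$, are therefore $O(\delta_jt^{-1-i})=O(P^{-1}t^{-i})$. Those of $\chi_j$ are $O(t^{-i})$.

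Along a unit speed geodesic, the first three derivatives of $u$ and $v$ are $O(v)$, because horizontal translations and dilations are isometries. Moreover $v\le t$. By the chain rule, (5.3) and its first three derivatives along such a geodesic are $O(k/P)=o(\alpha)$, uniformly on the plane.

Along the same geodesic $c_k''=c_k$. With $\tau=c_k'/c_k\in[-1,1]$, it follows that

$$F'=\tau+o(\alpha),\qquad F''=1-\tau^2+o(\alpha),\qquad F'''=-2\tau(1-\tau^2)+o(\alpha).$$

Put $Z=1-\tau^2+\alpha\tau^2$, so that $Z\ge\alpha$. Then

$$f''=\alpha f\,(F''+\alpha F'^2)=(1+o(1))\,\alpha fZ,$$

$$|f'''|=\alpha f\,|F'''+3\alpha F'F''+\alpha^2F'^3|\le(2+o(1))\,\alpha fZ.$$

For large $k$, therefore, $f$ is convex and satisfies (1.3) everywhere with $M=3$ and $L=0$.

Near $x^*=(a_k,h)$ every $\chi_j$ equals $1$, so $f=c_k^\alpha$ there. Hence $x^*$ is the minimizer and $f(x^*)=1$. Since $c_k(x_0)\le1/h$, we have $d(x_0,x^*)\le T+1$ and $f(x_0)\le e+o(1)<3$.

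Given the $j$-th query $z_j$, choose $a_j$ so that $|z_j-a_j|\ge\delta_j/2$. All later $a_i$ lie within $2\delta_j/P^2$ of $a_j$, and $2P\delta_i\le2\delta_j/P$ for $i>j$. So every $\chi_i$ with $i>j$ vanishes near $z_j$, whatever the later choices are. By (5.2), the answer at $z_j$ depends only on $a_0,\dots,a_j$, and the construction is consistent.

For all $j\le k$ we have $|z_j-a_k|\ge\delta_k/4$, so

$$c_k(z_j)\ge\frac{|z_j-a_k|}{2h}\ge\frac{h^{-1/2}}8,\qquad f(z_j)\ge e^{1/2}-o(1)>\frac32.$$

The claims on function values thus hold with $\varepsilon=1/2$.

Finally take the largest $k$ with $T+1\le R$. Then $k$ is of order $R/\ln R$. On $D$ we have $f=O(1)$, and the first three derivatives of $f$ along unit speed geodesics are $O(1/R)$. This gives the bound on $Q$. □

The last estimate also shows that this function satisfies (1.3) on $D$ with $M=0$ and $Y=O((\kappa R)^2)$. For such data (1.5) is $\tilde O(\kappa R)$, so that bound too is attained there up to logarithms.
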